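# On the price of unknown selection probabilities in density and regression estimation with non-monotone incomplete data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study data that are missing at random in arbitrary, possibly non-monotone, patterns. The selection probabilities are known only to lie in a class $\mathcal P$, the probability of a complete case is bounded away from zero, and the joint distribution of the variables is unrestricted. For any prescribed countable family of bounded functions, we construct a substitute for the empirical measure that satisfies Bernstein's inequality with one extra term, the squared Dudley entropy integral of $\mathcal P$. The constants depend only on the number of patterns and the positivity bound. Complete-data oracle inequalities for Hellinger density estimation and bounded regression then hold with the same extra term. For every class that models the incomplete patterns separately, this term is governed by a Rademacher average, and it is unavoidable when the variables of interest are seen only in complete cases. Both statements hold up to logarithmic factors. The construction is not computationally efficient.

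**Keywords:** Incomplete data, empirical process, Hellinger distance, regression, defensive forecasting, minimax rate.

## 1 Introduction

With complete data, empirical process theory turns the entropy of a model into a rate of convergence for density and regression estimators; see van de Geer (2000). Mojirsheibani, Manley and Pouliot (2017) began to develop such a theory for incomplete data. They allow one block of variables to be missing at random, and they weight the complete cases by inverse estimated selection probabilities. When these probabilities belong to a general class $\mathcal P$, they obtain exponential bounds in terms of the covering numbers of $\mathcal P$, and hence strong consistency.

Their work raises a basic question: how much accuracy must be lost because the selection probabilities are known only to lie in $\mathcal P$? We give an upper bound for all patterns of missingness, and a nearly matching lower bound under the conditions of Section 2.4.

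### 1.1 The complete-data benchmark

Let $Z$ have distribution $\nu$ on a known Borel set $\mathcal Z\subset\mathbb R^d$, and write $\nu(\psi)=\mathbb E\psi(Z)$. By a *list* we mean a countable family of triples $(\psi_a,\kappa_a,\lambda_a)$, where $\psi_a:\mathcal Z\to[-1,1]$ is Borel, $0<\kappa_a\le1$, and $\sum_ae^{-\lambda_a}\le1$. The following form of Bernstein's inequality is classical. It follows from Markov's inequality and the bound $e^y\le1+y+y^2$, $|y|\le 1$.

**Theorem 1** *Let $\nu_n$ be the empirical measure of $n$ independent copies of $Z$. For every list and every $u>0$, with probability at least $1-e^{-u}$,*
$$|\nu_n(\psi_a)-\nu(\psi_a)|\le\kappa_a\,\nu(\psi_a^2)+\frac{\lambda_a+u+\log2}{n\kappa_a}\qquad\text{for all }a.$$

The presence of $\nu(\psi_a^2)$ is what produces fast rates in density and regression estimation. We seek an inequality of the same form for incomplete data.

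### 1.2 The difficulty with unknown selection probabilities

Uniformly consistent estimation is impossible without some restriction on the selection probabilities or on $\nu$ (Robins and Ritov (1997)). The usual bounds for inverse weighting inherit the error of the estimated weights. Orthogonal methods reduce this error, but they also require estimates of the conditional distributions of the missing variables, or of functionals of them; see Robins et al. (1994) and Foster and Syrgkanis (2023).

Sharper results exist for a single functional when the covariates that drive the selection are always observed. See Robins et al. (2017) for Hölder classes, Wang and Shah (2024) for sparse models, and Hirshberg and Wager (2021) and Gu et al. (2026) for general function classes. Kim et al. (2022) show that imputations which pass a family of tests indexed by $\mathcal P$ can compete with inverse weighting.

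With non-monotone patterns there need not be any covariate on which to condition, and the efficient influence function generally has no closed form. Sun and Tchetgen Tchetgen (2018) treat this case with parametric selection probabilities. Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) develop nonparametric likelihood theory, which instead needs a model for the joint density of all the variables. We know of no earlier counterpart of Theorem 1 that covers non-monotone patterns, a general class $\mathcal P$ and an unrestricted $\nu$ without incurring the error of estimating the selection probabilities.

### 1.3 Summary of main results

We assume throughout that the probability of a complete case is bounded below. Constants depend on this bound and on the number of patterns.

1. Theorem 1 extends to arbitrary patterns with one extra term $D_n^2(\mathcal P)$, where $D_n$ is Dudley's entropy integral (Theorem 2). This term can be of order $1/n$ even when the selection probabilities can be estimated only at a slow rate. The estimator adapts over countably many classes and tolerates misspecification.

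2. Means over a Vapnik–Chervonenkis class can be estimated uniformly at the rate $n^{-1/2}+D_n(\mathcal P)$ (Theorem 3). Oracle inequalities for Hellinger density estimation and bounded regression hold with the extra term $D_n^2(\mathcal P)$ (Theorems 4 and 5).

3. Suppose that the incomplete patterns are modelled separately and that the target variable appears only in complete cases. Then the extra term is necessary, up to logarithms, for each individual class $\mathcal P$. This is so even for estimating a histogram with three bins (Theorem 6).

## 2 Main results

Let $\mathcal R$ be a family of $K\ge2$ subsets of $\{1,\dots,d\}$ that includes the full set, denoted by $\bullet$. The random pattern $R\in\mathcal R$ specifies the observed coordinates. The data $\mathbb D_n$ are $n\ge2$ independent copies of $(R,Z_R)$. Put $\xi=\mathbb I\{R=\bullet\}$ and $\pi^*_r(z)=\mathbb P\{R=r\mid Z=z\}$.

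A *mechanism* is a vector $\pi=(\pi_r)_{r\in\mathcal R}$ of nonnegative Borel functions that sum to one on $\mathcal Z$. It is *missing at random* (MAR) if each $\pi_r(z)$ is a Borel function of $z_r$. Write
$$|\pi-\pi'|(z)=\max_r|\pi_r(z)-\pi'_r(z)|,$$
and let $\|\pi-\pi'\|$ be the $L_2(\nu)$ norm of this function.

### 2.1 Estimation of $\nu(\psi)$

Let $\mathcal P_1,\mathcal P_2,\dots$ be finitely or countably many known classes, with weights satisfying $\sum_ke^{-\lambda'_k}\le1$. We use two assumptions.

**(A1)** $\pi^*_\bullet\ge\pi_0$ for a known constant $\pi_0>0$.

**(A2)** Each class is a nonempty countable set of MAR mechanisms with $\pi_\bullet\ge\pi_0$.

Countability serves only to ensure measurability. The results also cover any class whose members are pointwise limits of sequences from a countable subclass. The constants $c$, $C$, and those implied by $\lesssim$, depend only on $K$ and $\pi_0$.

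Let $H_n(\gamma,\mathcal P)$ be the logarithm of the largest size of a subset of $\mathcal P$ whose members are pairwise more than $\gamma$ apart in the distance $\max_{i\le n}|\pi-\pi'|(z_i)$, maximized over $z_1,\dots,z_n\in\mathcal Z$. Define
$$D_n(\mathcal P)=\inf_{0<\delta\le1}\Big\{\delta+\frac1{\sqrt n}\int_\delta^1\sqrt{H_n(\gamma,\mathcal P)}\,d\gamma\Big\}.$$
The same definitions apply to classes of real functions. Finally, put
$$\Delta_n^2=\inf_k\Big\{D_n^2(\mathcal P_k)+\inf_{\pi\in\mathcal P_k}\|\pi^*-\pi\|^2+\frac{\lambda'_k+1}{n}\Big\}.\tag{1}$$
For a single class $\mathcal P$ that contains $\pi^*$, we take $\lambda_1'=0$, so that $\Delta_n^2=D_n^2(\mathcal P)+1/n$.

**Theorem 2** *Suppose that (A2) holds. For every list there is a probability measure $\widehat\nu_n$, determined by the data, the list and the weighted classes, with the following property. For every $\nu$, every $\pi^*$ satisfying (A1), and every $u>0$, with probability at least $1-e^{-u}$,*
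$$|\widehat\nu_n(\psi_a)-\nu(\psi_a)|\le\kappa_a\,\nu(\psi_a^2)+\frac C{\kappa_a}\Big(\Delta_n^2+\frac{\lambda_a+u}{n}\Big)\qquad\text{for all }a.\tag{2}$$
*The list may be selected from countably many lists on the basis of the first $\lfloor n/2\rfloor$ observations.*

The true mechanism need not be MAR: a departure from MAR is charged through the distance in (1).

The proof is in the Appendix. The idea is to forecast each observation from the preceding ones, and to convert each forecast into a distribution for $Z$. The forecasts are chosen so that the estimating equations of all candidate mechanisms are nearly solved at once. It is then unnecessary to decide which candidate is correct. The construction has three steps.

**(a) Reduction to a finite problem.** Discard the entries with $\lambda_a>n$ and the classes with $\lambda'_k>n$. Finitely many remain. If no entry or no class remains, (2) is trivial. Round each $\psi_a$ toward zero to a multiple of $1/n$, and replace its entry by the two entries
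$$(\psi_a,\ c_0\kappa_a,\ \lambda_a+1),\qquad(\psi_a^2,\ c_0,\ \lambda_a+1).$$
Here $c_0\in(0,1)$ is a constant fixed in the Appendix. We call the result the *working list*.

Put $\gamma_j=2^{-j}\pi_0/(18K)$. For a class $\mathcal P_k$, write $H_j=H_n(\gamma_j,\mathcal P_k)$ and choose an integer $J=J_k\ge0$ such that
$$\gamma_J+\sum_{j=0}^J\gamma_j\sqrt{H_j/n}\ \lesssim\ D_n(\mathcal P_k)+n^{-1/2}.\tag{3}$$
To do so, take $\delta\ge n^{-1/2}$ that attains the infimum defining $D_n$ to within $2n^{-1/2}$. If $\delta\le\gamma_1$, use the largest $J$ with $\gamma_{J+1}\ge\delta$. Otherwise use $J=0$ and note that $H_0\lesssim n$.

The first $m=\lfloor n/2\rfloor$ observations form the *pilot sample*. Let $\mathcal N_j\subset\mathcal P_k$ be a $\gamma_j$-net for the maximum of $|\pi-\pi'|$ over the complete pilot cases, with $|\mathcal N_j|\le e^{H_j}$. A *chain of length* $j\le J$ is any $(\omega^0,\dots,\omega^j)\in\mathcal N_0\times\dots\times\mathcal N_j$.

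Given a chain and $r\ne\bullet$, put $\widetilde\pi^0_r=\omega^0_r$. For $i\ge1$, let $\widetilde\pi^i_r$ be the pointwise projection of $\omega^i_r$ onto $[\widetilde\pi^{i-1}_r-9\gamma_i,\ \widetilde\pi^{i-1}_r+9\gamma_i]$. Round $\widetilde\pi^i_r$ down to a multiple of $\gamma_J$ to obtain $\pi^i_r$, and put $\pi^i_\bullet=1-\sum_{r\ne\bullet}\pi^i_r$. Each $\pi^i$ is a MAR mechanism with finitely many values, and
$$\pi^i_\bullet\ge\pi_0-9K\gamma_0=\pi_0/2,\qquad\sup_z|\pi^i-\pi^l|(z)\lesssim\gamma_i\quad(l\ge i).\tag{4}$$

For $r\ne\bullet$, let $\mathcal B_r$ be the finite partition of $\mathcal Z$ generated by the functions $\pi^i_r$ of all chains in all classes. Let $\mathcal B_\bullet$ be generated by these partitions and the functions in the working list. An observation reveals the cell of $\mathcal B_R$ that contains $Z$. It therefore determines an element of the finite set
$$\mathcal O=\{(r,B):r\in\mathcal R,\ B\in\mathcal B_r\}.$$
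Let $o_1,\dots,o_N$, where $N=n-m$, be the elements given by the observations outside the pilot sample. For a function $h$ on $\mathcal O$, write $h(r,z)=h(r,B)$ when $z\in B\in\mathcal B_r$.

**(b) Estimating functions and tests.** For a strictly positive probability vector $Q$ on $\mathcal O$, let $p_Q$ maximize
$$\sum_{(r,B)\in\mathcal O}Q(r,B)\log p(B)$$
over probability vectors $p$ on $\mathcal B_\bullet$. We regard $p_Q$ as a measure on $\mathcal Z$ by placing the mass of each cell at one fixed point of that cell.

On functions that are constant on the cells of $\mathcal B_\bullet$, let $E_r$ be conditional expectation given $\mathcal B_r$ under $p_Q$. For $\psi$ in the working list and a mechanism $\pi$ from a chain, put
$$I_\pi=\sum_r\pi_rE_r,\qquad s_\pi=I_\pi^{-1}\big(\psi-p_Q(\psi)\big),\qquad h_\pi(r,z)=(E_rs_\pi)(z).\tag{5}$$
Here $I_\pi$ is the information operator of Robins et al. (1994). Lemma 2 shows that these objects are well defined.

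Fix a working entry $(\psi,\kappa,\lambda)$, a class $\mathcal P_k$ and a chain of length $j$. Define
$$\varepsilon^2=D_n^2(\mathcal P_k)+\frac{\lambda+\lambda'_k+1}n,\qquad e_j=\varepsilon+\sqrt{\frac{H_0+\dots+H_j+j}{n}},\qquad T_j=\frac{\gamma_j\varepsilon}{\kappa e_j}.\tag{6}$$
Let $\delta_0=h_{\pi^0}$, and $\delta_j=h_{\pi^j}-h_{\pi^{j-1}}$ for $j\ge1$. Let $g_j$ be $\delta_j/T_j$ truncated to $[-1,1]$, and put
$$G_j(z)=\max_r|g_j(r,z)|,\qquad g'_j(r,z)=\mathbb I\{r=\bullet\}\,G_j(z).$$
We call $g_j$ and $g'_j$ *tests*. Each is a function on $\mathcal O$ that depends on $Q$. Give both the weight
$$w=\lambda+\lambda'_k+H_0+\dots+H_j+j+2.$$
Then $w\le2ne_j^2$, and $\sum e^{-w}\le1$, where the sum runs over the tests of all entries, classes and chains.

**(c) Forecasts.** Given forecasts $Q_1,Q_2,\dots$, a subscript $t$ on a function means that it is evaluated at $Q=Q_t$. Define
$$S_t=\frac13\sum_{\text{tests }g}e^{-w_g}\sum_{f\in\{g,\,-g,\,g^2/2\}}\ \prod_{i\le t}\exp\big\{f_i(o_i)-Q_i(f_i+f_i^2)\big\}.$$
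Before seeing $o_t$, choose a strictly positive $Q_t$ such that
$$S_t\le(1-1/n)^{-1}S_{t-1}\quad\text{for every possible value of }o_t.\tag{7}$$
This is possible by the fixed-point argument of Levin (1976), on which the defensive forecasting of Vovk et al. (2005) is also based; see Lemma 3. The estimator is
$$\widehat\nu_n=\frac1N\sum_{t=1}^Np_{Q_t}.$$

Theorem 2 also controls uniform deviations.

**Theorem 3** *Suppose that $\pi^*\in\mathcal P$, where $\mathcal P$ satisfies (A2). Let $\Psi$ be a countable class of Borel functions into $[-1,1]$. Assume that its $L_1$ covering numbers at each radius $\gamma\le1$ are at most $(A/\gamma)^v$ under every finitely supported probability measure. Then there are estimators $\widetilde\nu_n(\psi)$ such that, for every $\nu$,*
$$\mathbb E\sup_{\psi\in\Psi}|\widetilde\nu_n(\psi)-\nu(\psi)|\le C'\big(n^{-1/2}+D_n(\mathcal P)\big),$$
*where $C'$ depends only on $K,\pi_0,A$ and $v$.*

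The proof is in the Appendix. In particular, the joint distribution function can be estimated uniformly at the rate $n^{-1/2}$ whenever $\sup_n\int_0^1\sqrt{H_n(\gamma,\mathcal P)}\,d\gamma<\infty$.

### 2.2 Density estimation

Let $V$ be a known function of $Z$, such as a subvector, with density $g_0$. Let $\rho_H^2(g,g')=\frac12\int(\sqrt g-\sqrt{g'})^2$ be the squared Hellinger distance. Take a finite class $\mathcal G$ of densities, for example a union of nets, with weights satisfying $\sum_ge^{-\lambda_g}\le1$.

We apply the $\rho$-estimator of Baraud and Birgé (2018) to $\widehat\nu_n$. With the convention $0/0=0$, put
$$\psi_{g,g'}(Z)=\frac{\sqrt{g'(V)}-\sqrt{g(V)}}{\sqrt{g'(V)}+\sqrt{g(V)}}.$$
Construct $\widehat\nu_n$ from the list $(\psi_{g,g'},\,1/24,\,\lambda_g+\lambda_{g'})$. Let $\mathrm{pen}(g)=24C\lambda_g/n$, with $C$ as in (2), and let $\widehat g_n$ minimize
$$\Gamma(g)=\max_{g'\in\mathcal G}\{\widehat\nu_n(\psi_{g,g'})-\mathrm{pen}(g')\}+\mathrm{pen}(g).$$

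**Theorem 4** *Under (A1) and (A2), for every $u>0$, with probability at least $1-e^{-u}$,*
$$\rho_H^2(\widehat g_n,g_0)\lesssim\min_{g\in\mathcal G}\Big\{\rho_H^2(g,g_0)+\frac{\lambda_g}n\Big\}+\Delta_n^2+\frac un.$$

PROOF OF THEOREM 4.

Write $\mathcal E(g)=\rho_H^2(g,g_0)$. Proposition 3 of Baraud and Birgé (2018) gives
$$\nu(\psi_{g,g'})\le4\mathcal E(g)-\tfrac38\mathcal E(g'),\qquad\nu(\psi_{g,g'}^2)\le3\sqrt2\,\{\mathcal E(g)+\mathcal E(g')\}.$$
Put $\zeta=24C(\Delta_n^2+u/n)$. Since $3\sqrt2/24\le3/16$, the event (2) implies
$$\widehat\nu_n(\psi_{g,g'})\le5\mathcal E(g)-\tfrac3{16}\mathcal E(g')+\mathrm{pen}(g)+\mathrm{pen}(g')+\zeta$$
for all $g,g'$. Hence $\Gamma(g)\le5\mathcal E(g)+2\,\mathrm{pen}(g)+\zeta$. Because $\psi_{g',g}=-\psi_{g,g'}$, we also have
$$\Gamma(\widehat g_n)\ge-\widehat\nu_n(\psi_{g,\widehat g_n})-\mathrm{pen}(g)+\mathrm{pen}(\widehat g_n)\ge\tfrac3{16}\mathcal E(\widehat g_n)-5\mathcal E(g)-2\,\mathrm{pen}(g)-\zeta.$$
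The result follows from $\Gamma(\widehat g_n)\le\Gamma(g)$. □

### 2.3 Regression function estimation

Let $W$ and $Y$ be known functions of $Z$, with $|Y|\le1$. Both the covariates and the response may be missing. Put
$$\phi^*(W)=\mathbb E(Y\mid W),\qquad\mathcal E(\phi)=\int\{\phi(W)-\phi^*(W)\}^2\,d\nu.$$
Let $\Phi$ be a finite class of functions into $[-1,1]$, with $\sum_\phi e^{-\lambda_\phi}\le1$. Construct $\widehat\nu_n$ from the list $(\psi_{\phi,\phi'},\,1/24,\,\lambda_\phi+\lambda_{\phi'})$, where
$$\psi_{\phi,\phi'}=\tfrac14\{(Y-\phi(W))^2-(Y-\phi'(W))^2\}.$$
With $\mathrm{pen}(\phi)=24C\lambda_\phi/n$, define
$$\phi_n=\operatorname*{argmin}_{\phi\in\Phi}\Big\{\tfrac14\,\widehat\nu_n\big((Y-\phi(W))^2\big)+\mathrm{pen}(\phi)\Big\}.$$

**Theorem 5** *Under (A1) and (A2), for every $u>0$, with probability at least $1-e^{-u}$,*
$$\mathcal E(\phi_n)\lesssim\min_{\phi\in\Phi}\Big\{\mathcal E(\phi)+\frac{\lambda_\phi}n\Big\}+\Delta_n^2+\frac un.$$

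PROOF OF THEOREM 5.

We have $\nu(\psi_{\phi,\phi'})=\{\mathcal E(\phi)-\mathcal E(\phi')\}/4$. Also $|\psi_{\phi,\phi'}|\le|\phi(W)-\phi'(W)|$, so $\nu(\psi_{\phi,\phi'}^2)\le2\{\mathcal E(\phi)+\mathcal E(\phi')\}$. The definition of $\phi_n$ gives $\widehat\nu_n(\psi_{\phi_n,\phi})\le\mathrm{pen}(\phi)-\mathrm{pen}(\phi_n)$. With $\zeta$ as in the previous proof, the event (2) therefore implies
$$\tfrac14\{\mathcal E(\phi_n)-\mathcal E(\phi)\}\le\tfrac1{12}\{\mathcal E(\phi_n)+\mathcal E(\phi)\}+2\,\mathrm{pen}(\phi)+\zeta.$$
Thus $\mathcal E(\phi_n)\le2\mathcal E(\phi)+12\,\mathrm{pen}(\phi)+6\zeta$ for every $\phi\in\Phi$. □

### 2.4 Necessity of the extra term

Write $\mathcal P^r=\{\pi_r:\pi\in\mathcal P\}$. With independent random signs $\sigma_i$, the Rademacher average of a class $\mathcal F$ is
$$\mathfrak R_n(\mathcal F)=\sup_{z_1,\dots,z_n}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(z_i).$$
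We say that $\mathcal P$ *models the patterns separately* if every choice of $\pi_r\in\mathcal P^r$, $r\ne\bullet$, gives a member of $\mathcal P$. This is automatic when $K=2$, as in Mojirsheibani et al. (2017).

Let $Z=(X,V)$ take values in $\mathcal X\times[-\frac32,\frac32)$, and suppose that $V$ belongs to no incomplete pattern. The patterns of $X$ are arbitrary. Put $U=\lfloor V+\frac12\rfloor\in\{-1,0,1\}$. Let $\mathcal M$ consist of all $\nu$ under which $V$ has a density that is constant on each of the three level sets of $U$. Consider two problems.

(I) Estimate the density of $V$, with loss $\rho_H^2$.

(II) Estimate the regression of $Y=U$ on the binary covariate $W=|U|$, with loss $\mathcal E$.

Both problems have risk of order $1/n$ with complete data.

**Theorem 6** *Let $\mathcal P$ be any class satisfying (A2), and let $n\ge n_0(K,\pi_0)$. The following hold in each of problems (I) and (II).*

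*(i) For every estimator there are $\nu\in\mathcal M$ and $\pi^*\in\mathcal P$ under which, with probability greater than $1/3$, the loss is at least*
$$c\Big(\frac1n+\frac{\mathfrak R_n^2(\mathcal P^\bullet)}{\log^{10}n}\Big).$$

*(ii) Suppose that $\mathcal P$ models the patterns separately. Then there is an estimator such that, for all $\nu\in\mathcal M$ and $\pi^*\in\mathcal P$, with probability at least $2/3$, the loss is at most*
$$C\Big(\frac{\log n}n+\mathfrak R_n^2(\mathcal P^\bullet)\log^4n\Big).$$

The class need not be convex, and it may depend on $n$. The proof is in the Appendix.

**Remarks.**

The lower bound concerns an unrestricted joint distribution. If the joint density of $Z$ is modelled, the likelihood methods cited in Section 1.2 can avoid restrictions on the complexity of $\mathcal P$.

Some condition linking the patterns is needed for $D_n^2(\mathcal P)$ to be sharp. For example, if all members of $\mathcal P$ share the same $\pi_\bullet$, inverse weighting with known weights is available, however rich the other components are.

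For a single mean with always-observed covariates, localized bounds such as those of Gu et al. (2026) can be smaller than $D_n(\mathcal P)$. Theorem 6 rules out a corresponding general improvement, beyond logarithms, for density and regression losses.

The powers of $\log n$ and the dependence on $K$ and $\pi_0$ have not been optimized. The estimator may use exponentially many tests, and finding a practical version remains open.

## 3 Examples

In each example, $\mathcal P$ consists of MAR mechanisms with $\pi_\bullet\ge\pi_0$ whose incomplete components have the stated form, and $\pi^*\in\mathcal P$. Constants may also depend on the smoothness parameters and radii and, in Example A, on the dimensions.

**Example A.** *[Smooth selection probabilities.]* Let $\mathcal Z$ be a bounded rectangle, and let each $\pi_r$, $r\ne\bullet$, lie in a Hölder ball of order $\alpha$. Let $d_*\ge1$ be the largest size of an incomplete pattern. Then $H_n(\gamma,\mathcal P)=O(\gamma^{-d_*/\alpha})$ (van der Vaart and Wellner (1996, Theorem 2.7.1)). Hence $D_n^2(\mathcal P)$ is at most of order
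$$n^{-1}\ \ (\alpha>d_*/2),\qquad n^{-1}\log^2n\ \ (\alpha=d_*/2),\qquad n^{-2\alpha/d_*}\ \ (\alpha<d_*/2).$$
In each case this is polynomially smaller than $n^{-2\alpha/(2\alpha+d_*)}$, the minimax squared error for estimating such a selection probability.

Suppose also that $\phi^*$ lies in a Hölder ball of order $\beta$ on $[0,1]^p$. Theorem 5, applied to a net of this ball, gives the rate
$$n^{-2\beta/(2\beta+p)}+n^{-2\alpha/d_*}.$$
This is the complete-data rate whenever $\alpha/d_*\ge\beta/(2\beta+p)$. No design density is required.

**Example B.** *[Unknown monotone links.]* Let $\pi_r(z)=F_r(\theta_r'z_r)$, where both $\theta_r$ and the monotone, possibly discontinuous, function $F_r$ are unknown. Linear functions order $n$ points in at most $n^{O(d)}$ ways. For each ordering, the monotone sequences have a $\gamma$-net of size $n^{O(1/\gamma)}$. Thus $H_n(\gamma,\mathcal P)\lesssim(d+1/\gamma)\log n$, and $D_n^2(\mathcal P)\lesssim d\log n/n$. The price is nearly parametric, although the minimax squared error for a monotone link is of order $n^{-2/3}$.

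**Example C.** *[Ensembles of trees.]* Let each $\pi_r$, $r\ne\bullet$, be a convex combination of any number of indicators from a class of sets of Vapnik–Chervonenkis dimension $v\ge1$. Taking convex hulls does not change Rademacher averages, so $\mathfrak R_n(\mathcal P^r)\lesssim\sqrt{v/n}$. Lemma 5 below gives $D_n^2(\mathcal P)\lesssim v\log^4n/n$, whatever the size of the ensemble.

## 4 Appendix

We first state five lemmas. Their proofs follow those of the theorems.

**Lemma 1** *Fix a retained class $\mathcal P_k$ and $\pi^\circ\in\mathcal P_k$. With probability at least $1-e^{-u}$, some chain of length $J$ satisfies*
$$\|\pi^J-\pi^\circ\|^2\lesssim D_n^2(\mathcal P_k)+(1+u)/n.$$

**Lemma 2** *The objects $p_Q$ and $h_\pi$ are well defined and continuous in strictly positive $Q$, and $Q(\bullet,B)\le p_Q(B)$ for $B\in\mathcal B_\bullet$. Moreover,*
$$Q(h_\pi)=0,\qquad\sum_r\pi_r(z)h_\pi(r,z)=\psi(z)-p_Q(\psi)\quad\text{for all }z,\tag{8}$$
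*and, along every chain,*
$$Q(\delta_j^2)+\sum_rp_Q\big(\delta_j(r,\cdot)^2\big)\lesssim\gamma_j^2\,p_Q(\psi^2).\tag{9}$$

**Lemma 3** *Forecasts satisfying (7) exist. Condition on the pilot sample, and let $Q^*$ be the law of $o_t$. With probability at least $1-e^{-u}$, every test $g$ satisfies*
$$\sum_tQ^*(g_t^2)+\Big|\sum_t(Q^*-Q_t)(g_t)\Big|\lesssim\sum_tQ_t(g_t^2)+w_g+u+1.$$

**Lemma 4** *Let $\mathcal P$ satisfy (A2), let $n\ge4$, and suppose that $D_n(\mathcal P^\bullet)>1/n$. Then there are $\gamma\in[1/n,1]$, points $z_1,\dots,z_k$ with $1\le k\le n$, and probability vectors $a_i^0,a_i^1$ on $\mathcal R$ such that:*

*(a) $\pi_0\le a^0_{i\bullet}\le a^1_{i\bullet}-\gamma/2$ for all $i$;*

*(b) for every $b\in\{0,1\}^k$, some $\pi\in\mathcal P$ satisfies $\max_{i,r}|\pi_r(z_i)-a^{b_i}_{ir}|\le n^{-2}$;*

*(c) $D_n(\mathcal P^\bullet)\lesssim1/n+\gamma\sqrt{k/n}\,\log^2n$.*

**Lemma 5** *If $\mathcal P$ satisfies (A2) and $n\ge4$, then*
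$$D_n(\mathcal P)\lesssim\Big(\frac1n+\max_{r\ne\bullet}\mathfrak R_n(\mathcal P^r)\Big)\log^2n.$$

PROOF OF THEOREM 2.

Choose nonrandom $k$ and $\pi^\circ\in\mathcal P_k$ such that
$$D_n^2(\mathcal P_k)+\|\pi^*-\pi^\circ\|^2+(\lambda'_k+1)/n\le2\Delta_n^2.$$
If $\lambda'_k>n$, then (2) is trivial. Otherwise, work on the events of Lemmas 1 and 3, which hold together with probability at least $1-2e^{-u}$. Fix the chain supplied by Lemma 1. It satisfies
$$\|\pi^*-\pi^J\|^2\lesssim\Delta_n^2+u/n.\tag{10}$$

Fix a working entry $(\psi,\kappa,\lambda)$, and put
$$\sigma^2=\widehat\nu_n(\psi^2),\qquad b=\kappa\sigma+\varepsilon+\sqrt{u/n},\qquad\beta_j=be_j/\varepsilon.$$
Since $\sum_{j\ge i}\gamma_j\le2\gamma_i$, (3) and (6) give $\sum_{j\le J}\gamma_je_j\lesssim\varepsilon$. Consequently,
$$\beta_0\lesssim b,\qquad\sum_j\gamma_j\beta_j\lesssim b,\qquad\sum_jT_j\beta_j\lesssim\frac b\kappa,\qquad\sum_jT_j\beta_j^2\lesssim\frac{b^2}\kappa.\tag{11}$$
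Also $T_{j+1}\le T_j/2$, because $e_j$ is nondecreasing.

*Step 1: bounds under the true distribution.* For functions $F_t$ on $\mathcal Z$, write $\langle F\rangle=N^{-1}\sum_t\nu(F_t)$. Truncating a real number $y$ to $[-1,1]$ changes it by at most $y^2$. Since $Q_t(\delta_{j,t})=0$, Lemma 2 gives
$$|Q_t(g_{j,t})|+Q_t(g_{j,t}^2)+Q_t\big((g'_{j,t})^2\big)\lesssim\gamma_j^2\,p_{Q_t}(\psi^2)/T_j^2.$$
The average of the right side over $t$ is $(\kappa\sigma e_j/\varepsilon)^2\le\beta_j^2$. The weight $w$ of these two tests satisfies
$$(w+u+1)/N\lesssim e_j^2+u/n\le\beta_j^2.$$
By (A1), $Q^*((g'_{j,t})^2)\ge\pi_0\,\nu(G_{j,t}^2)$. Lemma 3 therefore yields
$$\Big|\frac1N\sum_tQ^*(g_{j,t})\Big|\lesssim\beta_j^2,\qquad\langle G_j^2\rangle\lesssim\beta_j^2,\qquad0\le j\le J.\tag{12}$$

*Step 2: a pointwise bound.* We stop the chain at its first large increment, as in the adaptive truncation of Ossiander (1987). Fix $t$ and $z$, and suppress $t$. Put
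$$\bar h=\sum_{j=0}^JT_jg_j,\qquad M=\sum_{j=0}^JT_jG_j,\qquad(A_\pi h)(z)=\sum_r\pi_r(z)h(r,z).$$
Let $\tau$ be the first $j$ with $G_j(z)=1$. For $j<\tau$ we have $T_jg_j(r,z)=\delta_j(r,z)$ for every $r$. Consider the residual
$$\varrho=\psi(z)-p_Q(\psi)-(A_{\pi^J}\bar h)(z).$$

- If $\tau$ does not exist, then $\bar h(\cdot,z)=h_{\pi^J}(\cdot,z)$, and $\varrho=0$ by (8).
- If $\tau=0$, then $|\varrho|\le2+2T_0$.
- If $1\le\tau\le J$, apply (8) to $\pi^{\tau-1}$. At the point $z$ this gives
$$\varrho=(A_{\pi^{\tau-1}}-A_{\pi^J})\sum_{j<\tau}T_jg_j-A_{\pi^J}\sum_{j\ge\tau}T_jg_j.$$
By (4), $|\varrho|\lesssim\gamma_\tau M(z)+T_\tau$.

In the last two cases $G_\tau(z)=1$. Also $|(A_{\pi^J}-A_{\pi^*})\bar h|\le K|\pi^*-\pi^J|M$. Hence, in all cases,
$$|\psi-p_Q(\psi)-A_{\pi^*}\bar h|\lesssim G_0^2+\sum_jT_jG_j^2+M\Big(\sum_j\gamma_jG_j+|\pi^*-\pi^J|\Big).\tag{13}$$

*Step 3: averaging.* We have $\langle\psi-p_Q(\psi)\rangle=\nu(\psi)-\widehat\nu_n(\psi)$. Furthermore, $\nu(A_{\pi^*}h)=Q^*(h)$ for every $h$ on $\mathcal O$, whether or not $\pi^*$ is MAR. Average (13), and use (12) with the Cauchy–Schwarz and Minkowski inequalities:
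$$|\widehat\nu_n(\psi)-\nu(\psi)|\lesssim\beta_0^2+\sum_jT_j\beta_j^2+\Big(\sum_jT_j\beta_j\Big)\Big(\sum_j\gamma_j\beta_j+\|\pi^*-\pi^J\|\Big).$$
By (11), the right side is at most a constant times $(b^2+\|\pi^*-\pi^J\|^2)/\kappa$. In view of (10), every working entry satisfies
$$|\widehat\nu_n(\psi)-\nu(\psi)|\le C_1\Big\{\kappa\,\widehat\nu_n(\psi^2)+\frac1\kappa\Big(\Delta_n^2+\frac{\lambda+u}n\Big)\Big\},\tag{14}$$
where $C_1\ge1$ does not depend on $c_0$.

*Step 4: the true second moment.* Set $c_0=1/(2C_1)$. For a rounded function $\psi_a$, apply (14) to the entry containing $\psi_a^2$. Since $\psi_a^4\le\psi_a^2$, this gives
$$\widehat\nu_n(\psi_a^2)\le2\nu(\psi_a^2)+C\{\Delta_n^2+(\lambda_a+u)/n\}.$$
Substituting this into (14) for the entry containing $\psi_a$ proves (2) for the rounded function.

Rounding does not increase $\nu(\psi_a^2)$, and it changes the left side of (2) by at most $2/n$. For the discarded entries, (2) is trivial. Finally, replace $u$ by $u+\log2$ and use $\Delta_n^2\ge1/n$.

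The event of Lemma 1 does not involve the list, and Lemma 3 is conditional on the pilot sample. Thus the list may depend on that sample. □

PROOF OF THEOREM 3.

In this proof, constants may also depend on $A$ and $v$. Write $\Delta=(D_n^2(\mathcal P)+1/n)^{1/2}$. We may assume that $\Delta\le1$. Put
$$\mu_m(f)=\frac1m\sum_{i\le m}\xi_if(Z_i),\qquad\eta=\sup_{\psi,\psi'\in\Psi}\big|\mu_m(|\psi-\psi'|)-\mathbb E\mu_m(|\psi-\psi'|)\big|.$$
The functions $\xi|\psi-\psi'|$ form a bounded class with polynomial uniform covering numbers. The uniform entropy maximal inequality (van der Vaart and Wellner (1996, Theorem 2.14.1)) therefore gives $\mathbb E\eta\lesssim n^{-1/2}$. By (A1),
$$\nu(|\psi-\psi'|)\lesssim\mu_m(|\psi-\psi'|)+\eta.$$

Choose $L\ge0$ with $2^{-L-1}<\Delta\le2^{-L}$. For $j\le L$, take a $2^{-j}$-net of $\Psi$ in $L_1(\mu_m)$ with log-cardinality $\lesssim j+1$. Let $\psi^{(j)}$ be a point of this net nearest to $\psi$, and put $\psi^{(-1)}=0$.

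List all the functions $f=(\psi^{(j)}-\psi^{(j-1)})/2$, with $\kappa=2^{j/2}\Delta\le1$ and weights $\lambda\lesssim j+1$. They satisfy $\nu(f^2)\lesssim2^{-j}+\eta$. Define $\widetilde\nu_n(\psi)=\widehat\nu_n(\psi^{(L)})$. By Theorem 2, with probability at least $1-e^{-u}$, the uniform error is at most a constant times
$$2^{-L}+\eta+\sum_{j\le L}\big\{2^{j/2}\Delta(2^{-j}+\eta)+2^{-j/2}\Delta(j+1+u)\big\}\lesssim\Delta(1+u)+\eta.$$
Integrating this tail bound completes the proof. □

PROOF OF THEOREM 6.

*Part (ii).* For each $r\ne\bullet$, the class $\mathcal P^\bullet$ contains a translate of $-\mathcal P^r$. Hence $\mathfrak R_n(\mathcal P^r)\le\mathfrak R_n(\mathcal P^\bullet)$. Apply Lemma 5 together with Theorem 4 or 5, using a grid of mesh $1/n$ for the bin probabilities or for the two values of the regression function.

*Part (i).* We construct two priors on $\mathcal M\times\mathcal P$, indexed by $\vartheta=\pm1$, and numbers $\eta,q>0$ with three properties:

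1. The two mixture distributions of $\mathbb D_n$ are within $1/10$ in total variation.
2. Under prior $\vartheta$, we always have $\nu(U\ne0)\le q$, and $\vartheta\,\nu(U)\ge\eta$ with probability at least $9/10$.
3. $\eta^2/q\gtrsim1/n+D_n^2(\mathcal P^\bullet)/\log^{10}n$.

These properties suffice. Given an estimator, let $\widehat\theta=\int U\,\widehat g$ in problem (I) and $\widehat\theta=\widehat\phi(1)$ in problem (II). By property 1, the event $\vartheta\widehat\theta\le0$ has probability at least $0.45$ under one of the mixtures. By property 2, it has probability at least $0.35$ at some $(\nu,\pi^*)$ with $\vartheta\,\nu(U)\ge\eta$ and $\nu(U\neq0)\le q$.

On this event, the loss in (II) is at least $\nu(U)^2/\nu(U\ne0)\ge\eta^2/q$. In (I), we have
$$\big|\sqrt{\nu(U=1)}-\sqrt{\nu(U=-1)}\big|\ge\eta/\sqrt{2q},$$
while the two estimated bin probabilities are equal or in the opposite order. The loss is then at least $\eta^2/(8q)$. Dudley's bound $\mathfrak R_n(\mathcal P^\bullet)\lesssim D_n(\mathcal P^\bullet)$ and property 3 now give the assertion.

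*The easy case.* Put $L=\lceil\log n\rceil$, and let $C_2$ be a large constant. Suppose that $D_n(\mathcal P^\bullet)\le1/n$, or that Lemma 4 gives $k\gamma^2<C_2L^6$. Then the right side in property 3 is of order $1/n$. Fix a mechanism and a value of $X$. Let $U=\vartheta$ with probability $\eta=q=1/(10n)$, and $U=0$ otherwise, with $V$ uniform on its bin. All three properties hold.

*The priors in the main case.* Now suppose that $k\gamma^2\ge C_2L^6$, so that $k\ge2$. The mechanisms depend only on $X$. The $X$-components $x_1,\dots,x_k$ of the points in Lemma 4 are distinct, by (a) and (b) of that lemma.

Let $\ell_1,\dots,\ell_L$ be the Lagrange weights for evaluating a polynomial at zero from its values at $1^2,\dots,L^2$. Then
$$\sum_j\ell_j=1,\qquad\sum_j\ell_jj^{2l}=0\quad(1\le l<L),\qquad|\ell_j|=\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le2.\tag{15}$$
Independently for $i<k$, draw $(j_i,b_i,s_i)\in\{1,\dots,L\}\times\{0,1\}\times\{-1,1\}$ with probabilities
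$$\frac1{4L}\Big(1+\vartheta s(-1)^b\frac{\pi_0\ell_j}{2a^b_{i\bullet}j^2}\Big).\tag{16}$$
Give mass $p_i=j_i^2/(2nL^2)\le1/(2n)$ to $\{X=x_i,\ U=s_i\}$, and the remaining mass to $\{X=x_k,\ U=0\}$. Let $V$ be uniform on its bin. Put $b_k=0$, and take the mechanism supplied by Lemma 4(b).

We have $\nu(U\ne0)\le q:=k/n$ and $\nu(U)=\sum_{i<k}p_is_i$. By (15) and (16), the prior mean of $\vartheta\,\nu(U)$ is
$$\frac{\pi_0}{8nL^3}\sum_{i<k}\Big(\frac1{a^0_{i\bullet}}-\frac1{a^1_{i\bullet}}\Big)\ge\frac{\pi_0k\gamma}{32nL^3}=:2\eta.$$
Its prior variance is at most $k/(4n^2)$. For $C_2$ large enough, Chebyshev's inequality gives property 2. Since $\eta^2/q\gtrsim k\gamma^2/(nL^6)$, Lemma 4(c) gives property 3.

*Closeness of the mixtures.* We use moment matching, in the spirit of Wu and Yang (2019) and Zeng et al. (2024). Reveal $X$ in every observation, which can only increase total variation. Then replace the pattern probabilities at $x_i$ by $a_i^{b_i}$. This changes each mixture by at most $K/n$.

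We switch from one prior to the other one index $i$ at a time. Fix the variables attached to all the other indices. The law of one observation has the form
$$\Lambda+p_i(B_{b,s}-B).$$
Here $\Lambda$ is a probability measure that does not involve $(j_i,b_i,s_i)$. The measures $B_{b,s}$ and $B$ are the laws of an observation given $(X,U)=(x_i,s)$ and $(X,U)=(x_k,0)$, respectively.

Expand the $n$-fold product in powers of $p_i$. The term of degree $l$ has total variation norm at most $(2np_i)^l/l!\le1/l!$. Integrate each term against the difference of the two distributions (16).

- The term of degree zero vanishes on summing over $s$.
- The term of degree one vanishes on summing over $s$ and $b$. Indeed, $(B_{b,1}-B_{b,-1})/a^b_{i\bullet}$ does not depend on $b$, because $V$ is seen only in complete cases.
- A term of degree $2\le l\le L$ contains the factor $\sum_j\ell_jj^{2l-2}$, which is zero by (15).

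The remaining terms have total norm at most $4/(L+1)!$. Summing over $i$, the distance between the mixtures is at most $4n/(L+1)!+2K/n$. This is below $1/10$ for $n\ge n_0$, which proves property 1. □

PROOF OF LEMMA 1.

We use the double-sample argument for approximate interpolation; see Anthony and Bartlett (2000). Put $\eta_j=8(H_j+u+j+2)/m$. Call $\omega\in\mathcal P_k$ *bad at level* $j$ if it is within $\gamma_j$ of $\pi^\circ$ at all complete pilot cases, but
$$\mathbb P\{\xi=1,\ |\omega-\pi^\circ|(Z)>3\gamma_j\}>\eta_j.$$

Suppose that such an $\omega$ exists. By Chebyshev's inequality, an independent sample of size $m$ has at least $m\eta_j/2$ points in the displayed event with probability at least $1/2$. Take a $\gamma_j$-net of $\mathcal P_k$ on the pooled $2m\le n$ points, of size at most $e^{H_j}$. For some $\omega'$ in this net, the set $\{\xi=1,\ |\omega'-\pi^\circ|>2\gamma_j\}$ then contains no pilot point and at least $m\eta_j/2$ points of the second sample.

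Under independent random swaps of corresponding points of the two samples, this has probability at most $2^{-m\eta_j/2}$ for each $\omega'$. Hence a bad element exists at level $j$ with probability at most
$$2e^{H_j}2^{-m\eta_j/2}\le e^{-u-j-1}.$$
With probability at least $1-e^{-u}$, there is none at any level.

On this event, choose $\omega^j\in\mathcal N_j$ within $\gamma_j$ of $\pi^\circ$ at the complete pilot cases. By (A1), the set $F_j=\{|\omega^j-\pi^\circ|>3\gamma_j\}$ has $\nu(F_j)\le\eta_j/\pi_0$.

If $z\notin F_0\cup\dots\cup F_i$, then $|\omega^l-\omega^{l-1}|(z)\le9\gamma_l$ for $1\le l\le i$. Thus $\widetilde\pi^i_r(z)=\omega^i_r(z)$ for all $r\ne\bullet$. By (4), if $j$ is the first index with $z\in F_j$, then $|\pi^J-\pi^\circ|(z)\lesssim\gamma_j$. This also holds for $j=0$, since $\gamma_0$ is a constant. If there is no such index, the bound holds with $\gamma_J$. Therefore
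$$\|\pi^J-\pi^\circ\|^2\lesssim\gamma_J^2+\sum_{j\le J}\gamma_j^2\eta_j,$$
and (3) completes the proof. □

PROOF OF LEMMA 2.

The terms with $r=\bullet$ make the criterion defining $p_Q$ strictly concave, and they force its maximizer to be strictly positive. The maximizer is therefore unique and continuous in $Q$. The Lagrange conditions give the usual self-consistency equation
$$p_Q=\sum_{(r,B)}Q(r,B)\,p_Q(\cdot\mid B);\tag{17}$$
compare Gill et al. (1997). In particular, $Q(\bullet,B)\le p_Q(B)$. If $h(r,\cdot)=E_rs$ for all $r$, then (17) and Jensen's inequality give
$$Q(h)=p_Q(s),\qquad Q(h^2)\le p_Q(s^2),\qquad p_Q\big(h(r,\cdot)^2\big)\le p_Q(s^2).\tag{18}$$

Since $\pi_r$ is $\mathcal B_r$-measurable, each $\pi_rE_r$ is self-adjoint and positive semidefinite on $L_2(p_Q)$. The operator $E_\bullet$ is the identity, so (4) gives $\|I_\pi^{-1}\|\le2/\pi_0$. Because $I_\pi1=1$,
$$p_Q(s_\pi)=p_Q(I_\pi s_\pi)=0.$$
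Together with (5) and (18), this proves (8).

Finally,
$$I_\pi^{-1}-I_{\pi'}^{-1}=I_\pi^{-1}(I_{\pi'}-I_\pi)I_{\pi'}^{-1},\qquad\|I_\pi-I_{\pi'}\|\le K\sup_z|\pi-\pi'|(z).$$
Thus (4) and (18) give (9) for $j\ge1$. For $j=0$, use the bound on $\|I_\pi^{-1}\|$ and the fact that $\gamma_0$ is a constant. □

PROOF OF LEMMA 3.

For a probability vector $Q'$ on $\mathcal O$, let $Q$ be the mixture of $Q'$ and the uniform distribution with weights $1-1/n$ and $1/n$. Let $F(Q',o)$ be the value of $S_t$ when $Q_t=Q$ and $o_t=o$. It is continuous in $Q'$ by Lemma 2.

Since $Q(e^f)\le\exp\{Q(f+f^2)\}$ for $|f|\le1$, the $Q$-mean of $F(Q',\cdot)$ is at most $S_{t-1}$. Its $Q'$-mean is therefore at most $\bar S=S_{t-1}/(1-1/n)$. By Brouwer's theorem, the map
$$Q'\longmapsto\frac{Q'+(F(Q',\cdot)-\bar S)_+}{1+\sum_o(F(Q',o)-\bar S)_+}$$
has a fixed point. If the sum in the denominator were positive there, $Q'$ would be supported on $\{F(Q',\cdot)>\bar S\}$, contradicting the bound on its mean. Hence (7) holds at the fixed point.

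It follows that $S_N\le(1-1/n)^{-n}\le4$. For each test $g$ and each $f\in\{g,-g,g^2/2\}$, we thus have
$$\sum_t\{f_t(o_t)-Q_t(f_t+f_t^2)\}\le w_g+\log12.$$
Each $f_t$ is determined before $o_t$ is seen. The successive products of the variables $\exp\{-f_t(o_t)+Q^*(f_t-f_t^2)\}$ therefore form a supermartingale. By Markov's inequality and a union bound, with probability at least $1-e^{-u}$,
$$\sum_t\{-f_t(o_t)+Q^*(f_t-f_t^2)\}\le w_g+u+\log3$$
for all $g$ and $f$. Adding the last two inequalities gives
$$\sum_tQ^*(f_t-f_t^2)\le\sum_tQ_t(f_t+f_t^2)+\chi,\qquad\chi=2w_g+u+\log36.$$
The choice $f=g^2/2$ yields $\sum_tQ^*(g_t^2)\le3\sum_tQ_t(g_t^2)+4\chi$. The choices $f=\pm g$ then yield
$$\Big|\sum_t(Q^*-Q_t)(g_t)\Big|\le4\sum_tQ_t(g_t^2)+5\chi.\qquad\square$$

PROOF OF LEMMA 4.

Taking $\delta=1/n$ in the definition of $D_n$, we find $\gamma\in[1/n,1]$ such that $H=H_n(\gamma,\mathcal P^\bullet)>0$ and
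$$D_n(\mathcal P^\bullet)\le1/n+2\gamma\sqrt{H/n}\,\log n.\tag{19}$$

Partition the probability vectors with $\bullet$-component at least $\pi_0$ into at most $(n^2+1)^K$ cells of coordinatewise diameter at most $n^{-2}$. Choose one representative in each cell to form an alphabet $\mathcal A$. Call two letters *far* if their $\bullet$-components differ by at least $\gamma/2$. The packing that defines $H$ gives a family of $e^H$ words in $\mathcal A^n$, any two of which are far in some coordinate.

We now use the counting argument of Alon et al. (1997). A *cube* of a family of words is a set of coordinates, with a far pair of letters at each, such that all combinations of these letters occur in the family. The empty cube is allowed. Put $M=n|\mathcal A|^2$. We claim that a subfamily $F$ with $|F|\ge(4M)^l$ has at least $2^l$ cubes.

This is clear for $l=0$. For $l\ge1$, form $\lfloor|F|/2\rfloor\ge|F|/4$ disjoint pairs of words. By the pigeonhole principle, there are a coordinate and a far pair of letters such that each letter occurs there in at least $|F|/(4M)$ words. By induction, each of these two subfamilies has at least $2^{l-1}$ cubes, none of which uses that coordinate. Every cube common to both gives a further cube of $F$ on adding the coordinate. This proves the claim.

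Let $k\ge1$ be the largest dimension of a cube of the whole family. There are at most $(M+1)^k$ cubes, so
$$\lfloor H/\log(4M)\rfloor\le k\log_2(M+1).$$
Thus $H\lesssim k\log^2n$. A cube of dimension $k$ gives (a) and (b), and (19) gives (c). □

PROOF OF LEMMA 5.

Fix $r\ne\bullet$, and suppose that $D_n(\mathcal P^r)>1/n$. Apply Lemma 4 to the two-pattern mechanisms $(\pi_r,1-\pi_r)$. Repeat each of the resulting $k$ points $\lfloor n/k\rfloor$ times. Adding further points to reach a total of $n$ cannot decrease the expected supremum of the Rademacher sum, by Jensen's inequality. Properties (a) and (b) and Khintchine's inequality give
$$\mathfrak R_n(\mathcal P^r)\ge c\gamma\sqrt{k/n}-n^{-2}.$$
By (c), $D_n(\mathcal P^r)\lesssim(1/n+\mathfrak R_n(\mathcal P^r))\log^2n$. This bound is trivial when $D_n(\mathcal P^r)\le1/n$.

Two mechanisms that are within $\gamma/K$ in every incomplete component are within $\gamma$ in all components. Therefore
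$$H_n(\gamma,\mathcal P)\le\sum_{r\ne\bullet}H_n\big(\gamma/(2K),\mathcal P^r\big).$$
It follows that $D_n(\mathcal P)\lesssim\sum_{r\ne\bullet}D_n(\mathcal P^r)$, which proves the lemma. □

## References

Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. 1997. Scale-sensitive dimensions, uniform convergence, and learnability. J. ACM 44, 615–631.

Anthony, M. and Bartlett, P.L. 2000. Function learning from interpolation. Combin. Probab. Comput. 9, 213–225.

Baraud, Y. and Birgé, L. 2018. Rho-estimators revisited: general theory and applications. Ann. Statist. 46, 3767–3804.

Chérief-Abdellatif, B.-E. and Näf, J. 2026. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.

Foster, D.J. and Syrgkanis, V. 2023. Orthogonal statistical learning. Ann. Statist. 51, 879–908.

Gill, R.D., van der Laan, M.J., and Robins, J.M. 1997. Coarsening at random: characterizations, conjectures, counter-examples. In Proceedings of the First Seattle Symposium in Biostatistics, 255–294. Springer, New York.

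Gu, Y., Yin, Q., Cai, T., and Fan, J. 2026. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D.A. and Wager, S. 2021. Augmented minimax linear estimation. Ann. Statist. 49, 3206–3227.

Kim, M.P., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. 2022. Universal adaptability: target-independent inference that competes with propensity scoring. Proc. Natl. Acad. Sci. USA 119, e2108097119.

Levin, L.A. 1976. Uniform tests of randomness. Soviet Math. Dokl. 17, 337–340.

Mojirsheibani, M., Manley, K., and Pouliot, W. 2017. On density and regression estimation with incomplete data. Comm. Statist. Theory Methods. doi:10.1080/03610926.2016.1277751.

Ossiander, M. 1987. A central limit theorem under metric entropy with $L_2$ bracketing. Ann. Probab. 15, 897–919.

Robins, J.M., Li, L., Mukherjee, R., Tchetgen Tchetgen, E., and van der Vaart, A. 2017. Minimax estimation of a functional on a structured high-dimensional model. Ann. Statist. 45, 1951–1987.

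Robins, J.M. and Ritov, Y. 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Stat. Med. 16, 285–319.

Robins, J.M., Rotnitzky, A., and Zhao, L.P. 1994. Estimation of regression coefficients when some regressors are not always observed. J. Amer. Statist. Assoc. 89, 846–866.

Sun, B. and Tchetgen Tchetgen, E.J. 2018. On inverse probability weighting for nonmonotone missing at random data. J. Amer. Statist. Assoc. 113, 369–379.

van de Geer, S. 2000. Empirical Processes in M-Estimation. Cambridge University Press, Cambridge.

van der Vaart, A. and Wellner, J. 1996. Weak Convergence and Empirical Processes. Springer, New York.

Vovk, V., Takemura, A., and Shafer, G. 2005. Defensive forecasting. In Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics, 365–372.

Wang, Y. and Shah, R.D. 2024. Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. Ann. Statist. 52, 1978–2003.

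Wu, Y. and Yang, P. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist. 47, 857–883.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E.H. 2024. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zou, Y., Hu, H., Kremling, G., and Näf, J. 2026. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.
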